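# Limits of Dual Acceleration for Minimax Optimization: Oracle Trade-offs Under Relaxed Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bilinearly coupled problem $\max_y\min_x f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y)$. Here $f_1$ is smooth and strongly convex with condition number $\kappa_x$, $g_1$ is smooth, and $f_2,g_2$ are convex. The smooth part $\varphi$ of the dual objective is strongly convex, with the condition bound $\kappa_\varphi$ of Li and Li. Their inexact Dual Accelerated Proximal Gradient method (iDAPG) uses $\tilde O(\sqrt{\kappa_x\kappa_\varphi})$ primal calls and $\tilde O(\sqrt{\kappa_\varphi})$ dual and coupling calls per digit of accuracy. Its analysis does not use the convexity of $g_1$. We let $g_1$ cancel a fraction $\eta$ of the curvature that the coupling contributes to $\varphi$. For deterministic dimension-free algorithms, with $\kappa_x,\kappa_\varphi\ge250$ and $(1-\eta)\kappa_\varphi\le\kappa_x$, we determine all attainable pairs of oracle counts up to logarithmic factors. If $\eta=1$, neither count of iDAPG can be improved. For every fixed $\eta\in(0,1)$, their product cannot be improved, and the primal count can be lowered to $\sqrt{\kappa_x}\,\kappa_\varphi^{1/3}$ but no further. Both obstructions vanish when $g_1$ is convex, and the cube-root obstruction does not occur on quadratic problems.

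**Index Terms:** Minimax optimization, lower complexity bounds, accelerated algorithms, complexity separation.

## I. Introduction

**Table I.** Oracle counts per digit of accuracy under the conditions of Theorem 1. Logarithmic factors and constants depending on $\eta$ are omitted.

| Case | Result | Calls of $\mathcal A$ | Calls of $\mathcal B$ | Product |
|---|---|---|---|---|
| Every $\eta$ | iDAPG [1] | $\sqrt{\kappa_x\kappa_\varphi}$ | $\sqrt{\kappa_\varphi}$ | $\sqrt{\kappa_x}\,\kappa_\varphi$ |
| $\eta=1$ | Lower bound | $\sqrt{\kappa_x\kappa_\varphi}$ | $\sqrt{\kappa_\varphi}$ | $\sqrt{\kappa_x}\,\kappa_\varphi$ |
| Fixed $\eta\in(0,1)$ | Lower bound | $\sqrt{\kappa_x}\,\kappa_\varphi^{1/3}$ | $\sqrt{\kappa_\varphi}$ | $\sqrt{\kappa_x}\,\kappa_\varphi$ |
| Fixed $\eta\in(0,1)$ | Algorithm 1, $\kappa_\varphi^{1/3}\lesssim n\lesssim\kappa_\varphi^{1/2}$ | $n\sqrt{\kappa_x}$ | $\kappa_\varphi/n$ | $\sqrt{\kappa_x}\,\kappa_\varphi$ |
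| $\eta=0$ | Algorithm 1 and lower bound (see also [3]) | $\sqrt{\kappa_x}$ | $\sqrt{\kappa_\varphi}$ | $\sqrt{\kappa_x\kappa_\varphi}$ |

Our subject is the problem

$$\max_{y\in\mathbb R^{d_y}}\min_{x\in\mathbb R^{d_x}}\ \mathcal L(x,y)=f_1(x)+f_2(x)+y^\top Bx-g_1(y)-g_2(y),\tag{P1}$$

where $f_1$ is smooth and strongly convex, $g_1$ is smooth, and $f_2,g_2$ are convex. Write $f=f_1+f_2$ and

$$h(y)=f^*(-B^\top y),\qquad \varphi=g_1+h,\qquad \Phi=\varphi+g_2 .$$

Let $x^*(y)$ minimize $\mathcal L(\cdot,y)$. The solution of (P1) is $y^*=\arg\min\Phi$ together with $x^*=x^*(y^*)$. It is a stationary point of $\mathcal L$, and it is a saddle point when $g_1$ is convex.

Following Li and Li [1], we count two oracles separately. Oracle $\mathcal A$ evaluates $\nabla f_1$ and the proximal map of $f_2$. Oracle $\mathcal B$ evaluates $B$, $B^\top$, $\nabla g_1$ and the proximal map of $g_2$.

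Li and Li observed that several known conditions for linear convergence amount to strong convexity of $\varphi$. Their method iDAPG applies the accelerated proximal gradient method (APG) to $\Phi$ and approximates $x^*(y)$ in an inner loop. Although they assume that $g_1$ is convex, the proofs of their Theorems 2 and 3 use only the strong convexity of the sum $g_1+h$.

For example, let $f_2=0$, let $f_1$ be $L_x$-smooth, and let $g_1(y)=g_3(y)+\frac12y^\top Py$ with $g_3$ convex. Then $\varphi$ is strongly convex whenever $BB^\top+L_xP\succ0$, even if $P$ is indefinite. We measure such nonconcavity of $\mathcal L$ by a number $\eta\in[0,1]$ for which $g_1+\eta h$ is convex. In the example, $\eta BB^\top+L_xP\succeq0$ suffices.

Earlier work provides three points of comparison.

1. For convex–concave problems, sliding [2] avoids the cost of nested loops. In the smooth strongly concave and full-rank cases, Kovalev and Borodich [3] attain the optimal count for every oracle simultaneously. In particular, $\tilde O(\sqrt{\kappa_x})$ gradients of $f_1$ per digit suffice. Related optimal methods and lower bounds appear in [4]–[6].
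2. Podlipnova et al. [7] extend this separation of complexities to strongly convex–strongly concave problems with nonlinear coupling. They also show that quadratics are not the worst case for such couplings.
3. Without convexity of the value function, inserting an inner chain into each link of an outer chain gives a multiplicative lower bound for finding stationary points [8], [9]. These bounds count a single oracle.

None of these results covers the class for which the analysis of iDAPG is valid. This leads to the following question:

*How far can the two oracle counts of iDAPG be reduced when $\varphi$ is strongly convex but $g_1$ need not be convex?*

We answer it up to logarithmic factors, for deterministic algorithms in the regime $(1-\eta)\kappa_\varphi\le\kappa_x$.

1. We prove lower bounds on each count and on their product (Theorem 1). For any fixed $\eta>0$, saving a factor in $\mathcal A$ relative to iDAPG costs the same factor in $\mathcal B$. The saving is at most of order $\kappa_\varphi^{1/6}$, however many calls of $\mathcal B$ are allowed.
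2. We give a Damped Accelerated Proximal Point method (DAPP) that attains every pair of counts permitted by these bounds (Theorem 2).

*Notations:* Norms are Euclidean or spectral, $t_+=\max\{t,0\}$, and $f^*$ is the Fenchel conjugate. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The symbol $\tilde O$ hides powers of $\log(2\kappa_x\kappa_\varphi)$.

## II. Lower Complexity Bounds under Assumptions 1 and 2

**Assumption 1.**

1. $f_1$ is $\mu_x$-strongly convex and $L_x$-smooth, with $\mu_x>0$.
2. $g_1$ is $L_y$-smooth, and $\varphi$ is $\mu_\varphi$-strongly convex, with $\mu_\varphi>0$.
3. $f_2$ and $g_2$ are proper, convex and lower semicontinuous.

Under Assumption 1, $\nabla h(y)=-Bx^*(y)$, the map $x^*(\cdot)$ is $\|B\|/\mu_x$-Lipschitz, and $h$ is convex and $\|B\|^2/\mu_x$-smooth.

**Assumption 2.** The function $g_1+\eta h$ is convex, where $\eta\in[0,1]$.

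The value $\eta=0$ gives the dual-strongly-convex case of [1]. For $\eta=1$, Assumption 2 follows from Assumption 1.

Let $\mathcal P(\kappa_x,\kappa_\varphi,\eta)$ consist of the instances, in all dimensions, that satisfy both assumptions with

$$\frac{L_x}{\mu_x}\le\kappa_x,\qquad \frac{L_y+\|B\|^2/\mu_x}{\mu_\varphi}\le\kappa_\varphi .$$

These are the parameters of [1, Theorem 3].

An algorithm receives $\mu_x,\mu_\varphi,\kappa_x,\kappa_\varphi,\eta$ and the dimensions. It may query the oracles adaptively at arbitrary points. It *solves the class to accuracy $\epsilon$ with budgets $(N_{\mathcal A},N_{\mathcal B})$* if, on every instance, it stays within these finite numbers of calls and returns $(x,y)$ with

$$\mathcal E(x,y):=\mu_x\|x-x^*\|^2+\mu_\varphi\|y-y^*\|^2\le\epsilon\,\mathcal E(0,0).$$

We work in the regime

$$(1-\eta)\kappa_\varphi\le\kappa_x .\tag{1}$$

Condition (1) always holds for $\eta=1$, and it holds for every $\eta$ when $\kappa_\varphi\le\kappa_x$. Define

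$$\nu=\max\Big\{1,\ \min\Big\{\eta\sqrt{\kappa_\varphi},\ \Big(\frac{\eta^2\kappa_\varphi}{1-\eta}\Big)^{1/3}\Big\}\Big\},\tag{2}$$

where the last term is $+\infty$ for $\eta=1$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $\kappa_x,\kappa_\varphi\ge250$ and $0<\epsilon\le1/100$, and assume (1). If a deterministic algorithm solves $\mathcal P(\kappa_x,\kappa_\varphi,\eta)$ to accuracy $\epsilon$ with budgets $(N_{\mathcal A},N_{\mathcal B})$, then

$$N_{\mathcal A}\ge c\,\nu\sqrt{\kappa_x}\,\log\frac1\epsilon,\tag{3}$$

$$N_{\mathcal B}\ge c\sqrt{\kappa_\varphi}\,\log\frac1\epsilon,\tag{4}$$

$$N_{\mathcal A}N_{\mathcal B}\ge c\,\eta\sqrt{\kappa_x}\,\kappa_\varphi\log^2\frac1\epsilon.\tag{5}$$

The bounds already hold for $f_2=g_2=0$, even if the oracles also return the values of $f_1$ and $g_1$.

*Proof.* See Appendix A.

**Remark 1.** Bound (4) is classical. For (3) and (5), we place a slow primal path between consecutive dual coordinates, in the manner of [8]–[10]. Such a path reveals the next coordinate only after about $\sqrt{\kappa_x}$ calls of $\mathcal A$. We add a convex link that makes the solution decay slowly, and subtract a fraction $\eta$ of the path's contribution to $h$. The derivatives of these two terms cancel at every undiscovered coordinate, so $\nabla g_1$ cannot bypass the path.

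Links that act at the solution but are invisible at sparse queries also appear in [7], where they belong to the coupling. Here the coupling is bilinear, and the link is hidden by cancellation against $h$.

## III. Linear Convergence of DAPP with Matching Complexities

Rescaling $x$ and $y$ lets us assume $\mu_x=\mu_\varphi=1$. For $\rho,\tau>0$, put

$$R_{\rho,\tau}(z;u,v)=\frac{\rho\tau(\tau+3)}2\Big\|z-\frac{(\tau+2)u+v}{\tau+3}\Big\|^2 .$$

DAPP is an accelerated proximal point method [11], [12] for $\Phi$ with an additional term $\beta D_h(\cdot,y^{k-1})$. This term is a discrete form of Hessian-driven damping [13], applied to $h$ alone. It reduces the fraction of curvature that $g_1$ can cancel, but it strengthens the coupling. The subproblems have the form

$$\min_y\ \Psi(y)=g_1(y)+g_2(y)+r(y)+b\,h(y),\tag{P2}$$

where $b\ge1$ and $r$ is a known quadratic with Hessian $\lambda I$. A simultaneous proximal gradient step for (P2) is

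$$\mathcal T_{b,r}(x,y)=\Big(\operatorname{prox}_{f_2}\big(x-\nabla f_1(x)-B^\top y\big),\ \operatorname{prox}_{g_2}\big(y-\nabla g_1(y)-\nabla r(y)+bBx\big)\Big).$$

**Algorithm 1: Damped Accelerated Proximal Point Method (DAPP)**

*Input:* $n$, $K$. *Output:* $(x^K,y^K)$.

1. Set $N=6n$, $b=\max\{1,\eta^2\kappa_\varphi/n^2\}$, $\beta=b-1$ and $\delta=1/(16b\sqrt{\kappa_\varphi})$.
2. Set $(x^0,y^0)=\mathcal T_{1,0}(0,0)$ and $\tilde y^0=y^0$.
3. For $k=1,\dots,K$:
   - Set $r_k(y)=\beta\langle Bx^{k-1},y\rangle+R_{1/4,N}(y;y^{k-1},\tilde y^{k-1})$.
   - Obtain $(x^k,y^k)$ from Algorithm 2 with $b$, $r_k$ and initial point $(x^{k-1},y^{k-1})$. Choose its length as in Lemma 1.
   - Set $\tilde y^k=y^k+N(y^k-y^{k-1})$.

**Algorithm 2: Inner Solver for (P2)**

*Input:* $b$, $r$, $J$, $(x',y')$. *Output:* $\mathcal T_{b,r}(x_J,y_J)$.

1. Set $\tau=\max\{1,2\sqrt{b\kappa_\varphi/\lambda}\}$ and $\theta=\tau/(1+\tau)$.
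2. Set $(x_0,y_0)=\mathcal T_{b,r}(x',y')$, $\tilde x_{-1}=\tilde x_0=x_0$ and $\tilde y_0=y_0$.
3. For $j=1,\dots,J$:
   - Set $\bar x_j=\tilde x_{j-1}+\theta(\tilde x_{j-1}-\tilde x_{j-2})$.
   - Find $y_j\approx\arg\min_y\,(g_1+g_2+r)(y)-b\langle B\bar x_j,y\rangle+R_{\lambda/2,\tau}(y;y_{j-1},\tilde y_{j-1})$.
   - Set $\tilde y_j=y_j+\tau(y_j-y_{j-1})$.
   - Find $x_j\approx\arg\min_x\,bf(x)+b\langle B^\top\tilde y_j,x\rangle+R_{b/2,\tau}(x;x_{j-1},\tilde x_{j-1})$.
   - Set $\tilde x_j=x_j+\tau(x_j-x_{j-1})$.

Here $u_j\approx\arg\min$ means that the objective has a subgradient at $u_j$ of norm at most $\frac12\|u_j-u_{j-1}\|$. Each such point is computed by a prescribed number of APG steps. The extrapolation $\bar x_j$ is that of Chambolle and Pock [14].

**Lemma 1.** Let Assumptions 1 and 2 hold with $\mu_x=\mu_\varphi=1$. Let $b,\lambda\ge1$ and $\delta\in(0,1]$, and suppose that

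$$8\eta^2\kappa_\varphi\le b\lambda .\tag{6}$$

Put $\Lambda=\log(2\kappa_x\kappa_\varphi b\lambda/\delta)$ and $J=\lceil C\tau\Lambda\rceil$, with $C$ a sufficiently large absolute constant. Then the output $(x,y)$ of Algorithm 2 satisfies

$$\operatorname{dist}(0,\partial\Psi(y))+\|x-x^*(y)\|\le\delta\big(\|y-y'\|+\|x'-x^*(y')\|\big).\tag{7}$$

The algorithm uses $O((\tau+\sqrt{\kappa_x})\Lambda^2)$ calls of $\mathcal A$ and $O(\tau\Lambda^2)$ calls of $\mathcal B$.

*Proof.* See Appendix B.

Condition (6) does not require $g_1+r$ to be convex. This is what allows fewer outer iterations than convexification would need.

**Theorem 2.** Assume (1), and let $\nu\le n\le\max\{1,\eta\sqrt{\kappa_\varphi}\}$ and $0<\epsilon\le1/2$. With $K=O(n\log(2\kappa_x\kappa_\varphi/\epsilon))$, DAPP solves $\mathcal P(\kappa_x,\kappa_\varphi,\eta)$ to accuracy $\epsilon$ with

$$N_{\mathcal A}=\tilde O\Big(n\sqrt{\kappa_x}\log\frac1\epsilon\Big),\qquad N_{\mathcal B}=\tilde O\Big(\max\Big\{\sqrt{\kappa_\varphi},\frac{\eta\kappa_\varphi}n\Big\}\log\frac1\epsilon\Big).$$

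The hidden factor is $O(\log^3(2\kappa_x\kappa_\varphi))$.

*Proof.* See Appendix C.

**Remark 2.** Given budgets that satisfy (3)–(5), take the admissible $n$ nearest to $N_{\mathcal A}/(\sqrt{\kappa_x}\log(1/\epsilon))$. DAPP then meets both budgets up to the hidden factor. Thus (3)–(5) describe the whole attainable region. The cube root arises because acceleration tolerates damping $\beta$ of order $(1-\eta)n$, whereas (6) requires $(1+\beta)n^2$ to be at least of order $\eta^2\kappa_\varphi$.

## IV. Discussions

The following consequences hold under the conditions of Theorem 1 and up to logarithmic factors.

1. For $\eta=1$, iDAPG is optimal for both oracles at once. Its multiplicative cost is unavoidable on the class covered by its proof.

2. For fixed $\eta\in(0,1)$, the optimal budgets form an arc of a hyperbola, with iDAPG at one end. No algorithm minimizes both counts. If the oracles cost $c_{\mathcal A}$ and $c_{\mathcal B}$ per call, optimizing over $n$ shows that the cheapest budget per digit has order
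$$c_{\mathcal A}\,\nu\sqrt{\kappa_x}+c_{\mathcal B}\sqrt{\kappa_\varphi}+\big(c_{\mathcal A}c_{\mathcal B}\,\eta\sqrt{\kappa_x}\,\kappa_\varphi\big)^{1/2}.$$

3. The separated counts $(\sqrt{\kappa_x},\sqrt{\kappa_\varphi})$ are attainable exactly when $\eta=\tilde O(\kappa_\varphi^{-1/2})$. In particular, the $\mathcal A$ count of iDAPG can be improved on the convex class stated in [1], as [3] shows in special cases. Our new lower bounds require nonconvex $g_1$.

4. For $\kappa_x=\kappa_\varphi=\kappa$, the optimal total number of calls per digit is $\kappa^{1/2}$ at $\eta=0$. It is $\kappa^{5/6}$ at every fixed $\eta\in(0,1)$, and $\kappa$ at $\eta=1$.

The cube-root bound requires nonquadratic instances.

**Proposition 1.** Fix $\eta<1$ and let $0<\epsilon\le1/2$. The instances of $\mathcal P(\kappa_x,\kappa_\varphi,\eta)$ with $f_2=g_2=0$ and quadratic $f_1,g_1$ can be solved to accuracy $\epsilon$ with $N_{\mathcal A}=\tilde O(\sqrt{\kappa_x}\log(1/\epsilon))$ and $N_{\mathcal B}=\tilde O(\kappa_\varphi\log(1/\epsilon))$. The constants depend on $\eta$.

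*Proof.* See Appendix D.

**Remark 3.** We have not determined the logarithmic factors, the complexity of randomized algorithms, or the attainable region when (1) fails.

## References

[1] J. Li and X. Li, "Dual acceleration for minimax optimization: Linear convergence under relaxed assumptions," arXiv:2505.02115, 2025.

[2] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

[3] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601, 2024.

[4] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," AISTATS, 2022.

[5] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Mathematical Programming*, vol. 194, 2022.

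[6] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727, 2026.

[7] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[8] H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," NeurIPS, 2021.

[9] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He, "The complexity of nonconvex-strongly-concave minimax optimization," UAI, 2021.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[11] O. Güler, "New proximal point algorithms for convex minimization," *SIAM Journal on Optimization*, vol. 2, 1992.

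[12] H. Lin, J. Mairal, and Z. Harchaoui, "Catalyst acceleration for first-order convex optimization: From theory to practice," arXiv:1712.05654, 2017.

[13] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *Journal de Mathématiques Pures et Appliquées*, vol. 81, 2002.

[14] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[15] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[17] L. Vandenberghe, *Optimization Methods for Large-Scale Systems*, Lecture 7. UCLA, 2022.

## Appendix A. Proof of Theorem 1

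Throughout the appendices, $\kappa=\kappa_\varphi$.

**Lemma 2.** Under (1), $\eta\kappa\le\nu^2\min\{\sqrt\kappa,2\sqrt{\kappa_x}\}$ and $\kappa\le3\nu^2\kappa_x$.

*Proof.* Either $\eta\sqrt\kappa\le1$, or $\nu\ge(\eta\sqrt\kappa)^{2/3}\ge1$. In both cases $\eta\kappa\le\nu^2\sqrt\kappa$.

If $\eta\le1/2$, then $\kappa\le2\kappa_x$, which gives $\eta\kappa\le2\nu^2\sqrt{\kappa_x}$. If $\eta>1/2$, there are two cases. When $\nu\ge\eta\sqrt\kappa$, we have $\eta\kappa\le2\nu^2$. Otherwise $\nu^3\ge\eta^2\kappa/(1-\eta)\ge\eta^2\kappa^2/\kappa_x$, so $\eta\kappa\le\nu^{3/2}\sqrt{\kappa_x}$.

Finally, $\kappa=(1-\eta)\kappa+\eta\kappa\le3\nu^2\kappa_x$. ∎

### 1) One stage of the construction

Let $\eta>0$, and set $L=\kappa_x/50$ and $\mu=250/\kappa$. Fix an integer $1\le m\le\sqrt L$ and a real number $N\ge2$, and put $q=1-1/N$.

A stage has primal variables $(s,\xi_1,\dots,\xi_m,t)$ and two dual terminals $(u,v)$. With $\xi_0=s/\sqrt m$ and $\xi_{m+1}=t/\sqrt m$, define

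$$E=m(m+1)\sum_{i=0}^m(\xi_{i+1}-\xi_i)^2,\qquad W(t)=\tfrac12t^2+\tfrac L2(-t)_+^2,$$

$$F=\tfrac12E+W(t)+\tfrac L2(s-\bar s)_+^2 .$$

The Cauchy–Schwarz inequality gives $(\xi_i-\xi_{m+1})^2\le E/m$. Hence $s^2+\|\xi\|^2+t^2\le5(t^2+E)$, and $F$ is $1/5$-strongly convex. Its smoothness constant is at most $4m(m+1)+1+L\le10L$. Minimizing $E$ over $\xi_1,\dots,\xi_m$ gives $(s-t)^2$.

We use two types of stage. In each, $\mathcal C$ denotes the stage's contribution to $y^\top Bx$.

*Type I.* Set

$$\gamma=\min\Big\{1,\frac{\eta}{4(1-\eta)N}\Big\},\qquad \bar s=\frac{2\gamma}N,\qquad \mathcal C=vt-\gamma us .$$

The stage contributes $\psi(u,v)=F^*(\gamma u,0,\dots,0,-v)$ to $h$.

*Type II.* Let $\ell\ge2$ divide $m$, with $\mu\ell^2\le1$. Set $\gamma=1/\ell$ and omit the last term of $F$. Add private dual variables $\zeta_1,\dots,\zeta_\ell$, and write $\zeta_0=u/\sqrt\ell$ and $\Delta\zeta_j=\zeta_j-\zeta_{j-1}$. Split $\{1,\dots,m\}$ into consecutive groups $I_1,\dots,I_\ell$ of equal size, and set

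$$\mathcal C=\Big(v-\frac{\zeta_\ell}{\sqrt\ell}\Big)t+\sqrt{\frac\ell m}\sum_{j=1}^\ell\Delta\zeta_j\sum_{i\in I_j}\xi_i .$$

Substitute $s=t+s'$ and $\xi_i=t/\sqrt m+\xi_i'$. Then $E$ is a positive definite form in $(s',\xi')$ alone, and the coefficient of $t$ in $\mathcal C$ telescopes to $v-\gamma u$. The stage therefore contributes $\psi(u,v)+Q(\Delta\zeta)$ to $h$, where $\psi(u,v)=W^*(\gamma u-v)$ and $Q$ is a positive semidefinite quadratic form.

For either type, define $T(z)=-\int_0^z\partial_v\psi(u,0)\,du$.

**Lemma 3.** The functions $\psi$ and $T$ are convex and $5$-smooth, and their gradients vanish at the origin. Moreover,

$$T'(1/N)=\frac\gamma N,\qquad \partial_v\psi(1,q)\le\frac qL,\qquad (1-\eta)\,\partial_u\psi(1,q)\le\frac{\eta\gamma}{2N^2}+\frac{1-\eta}L .\tag{8}$$

*Proof.* The first assertions about $\psi$ follow by conjugacy, because $F$ and $W$ are minimized at zero and are $1/5$- and $1$-strongly convex, respectively. They imply that $T$ is $5$-smooth and $T'(0)=0$.

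For Type II, $T'(u)=(W^*)'(\gamma u)$ is increasing and equals $\gamma u$ for $u\ge0$. Since $\gamma\le q$, we have $(W^*)'(\gamma-q)=(\gamma-q)/(1+L)\in[-q/L,0]$. This proves (8).

For Type I, $\nabla\psi=(\gamma s,-t)$, where the maximizer $(s,t)$ is determined by

$$s-t+L(s-\bar s)_+=\gamma u,\qquad s-t=W'(t)+v .$$

At $v=0$ these equations give $\gamma u=W'(t)+L(t+W'(t)-\bar s)_+$. The right side is strictly increasing in $t$, so $T'(u)=t$ is increasing. At $(u,v)=(1/N,0)$, the solution is $(s,t)=(2\gamma/N,\gamma/N)$.

At $(u,v)=(1,q)$ we have $s\ge t$. Indeed, $s<t$ would give $t<0$ by the second equation, and then $s-t=\gamma>0$ by the first. Consequently $W'(t)\ge-q$ and $s\le\bar s+\gamma/L$. Thus $-t\le q/L$ and $\gamma s\le2\gamma^2/N+1/L$. The choice of $\gamma$ now gives (8). ∎

### 2) The chain of stages

Assume in addition that

$$\eta\gamma\kappa\ge1000N^2.\tag{9}$$

Take dual coordinates $w_0,\dots,w_K$ and $K$ stages of the same type. Stage $k$ has terminals $(w_{k-1},w_k)$ and its own copies of all other variables. For Type I, its threshold is $q^{k-1}\bar s$. For both types, its functions $F_k,\psi_k,T_k$ are obtained from $F,\psi,T$ by the scaling $H_k(z)=q^{2(k-1)}H(z/q^{k-1})$.

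Let $f_1=\sum_kF_k$, $y^\top Bx=\sum_k\mathcal C_k$, $f_2=g_2=0$, and

$$g_1(y)=\eta\sum_{k=1}^K\big[T_k(w_{k-1}-w_k)-\psi_k(w_{k-1},w_k)\big]+\frac12\sum_{k=0}^K\omega_kw_k^2-\alpha w_0+\frac12\sum_{k=1}^K\|\Delta\zeta^{(k)}\|^2 .$$

The last sum is absent for Type I. Write $a=\eta\gamma/N$ and $(\psi_u,\psi_v)=\nabla\psi(1,q)$. The coefficients are $\omega_0=\mu$, $\alpha=\mu+a+(1-\eta)\psi_u$, and

$$\omega_k=a\Big(\frac1q-1\Big)-(1-\eta)\Big(\psi_u+\frac{\psi_v}q\Big)\quad(0<k<K),\qquad \omega_K=\frac{a-(1-\eta)\psi_v}q .$$

**Lemma 4.** This instance belongs to $\mathcal P(\kappa_x,\kappa,\eta)$ with $\mu_x=1/5$ and $\mu_\varphi=\mu/3$. At its solution, $w_k=q^k$, and the variables of stage $k$ equal $q^{k-1}$ times those of stage $1$.

*Proof.* By (8), (9) and (1), for $k\ge1$,

$$\omega_k\ge\frac{\eta\gamma}{2N^2}-\frac{2(1-\eta)}L\ge\frac{500}\kappa-\frac{100}\kappa\ge\mu .$$

Also $\omega_k\le17$, because $a/q\le1$ and $\|\nabla\psi(1,q)\|\le5\sqrt2$.

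The terms $\psi_k$ cancel in $g_1+\eta h$, and every remaining term is convex. For Type II,

$$\|\zeta^{(k)}\|^2\le2w_{k-1}^2+2\ell^2\|\Delta\zeta^{(k)}\|^2 .$$

Since $\mu\ell^2\le1$, the explicit quadratic terms of $g_1$ are $\mu/3$-strongly convex for both types. Hence so are $g_1+\eta h$ and $\varphi=(g_1+\eta h)+(1-\eta)h$.

The sums of the $T_k$ and of the $\psi_k$ are $20$- and $10$-smooth. Thus $L_y\le20+10+17+4=51$. A stage contributes either $\gamma^2u^2+v^2$ or $(v-\zeta_\ell/\sqrt\ell)^2+\|\Delta\zeta\|^2$ to $\|B^\top y\|^2$, so $\|B\|^2\le6$. Therefore $L_x/\mu_x\le50L=\kappa_x$ and $(L_y+\|B\|^2/\mu_x)/\mu_\varphi\le243/\mu\le\kappa$.

Finally, take $w_k=q^k$ and $\Delta\zeta^{(k)}=0$ for all $k$. All terms involving $\zeta$ then have zero gradient. For $0<k<K$,

$$\partial_{w_k}\varphi=q^k\big[a+(1-\eta)\psi_u\big]+q^{k-1}\big[-a+(1-\eta)\psi_v\big]+\omega_kq^k=0 .$$

The choices of $\alpha$ and $\omega_K$ give the same conclusion at the two ends. This point is therefore $y^*$. The scaling of $F_k$ gives the assertion about $x^*$. ∎

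### 3) The resisting oracle

Put $n_{\mathcal A}=N_{\mathcal A}/\log(1/\epsilon)$ and $n_{\mathcal B}=N_{\mathcal B}/\log(1/\epsilon)$. For Type I, read $1/\ell$ as zero below.

**Lemma 5.** For every choice of parameters allowed above, the algorithm of Theorem 1 satisfies $n_{\mathcal A}/m+n_{\mathcal B}/\ell\ge N/8$.

*Proof.* Assign depth $k$ to $w_k$. In stage $k$, assign the depths $k-1$, $k-1+i/m$, $k$ and $k-1+j/\ell$ to $s$, $\xi_i$, $t$ and $\zeta_j$, respectively.

Suppose that a query is supported on depths at most $D\ge0$. Then $\nabla f_1$ is supported on depths at most $D+1/m$. The products with $B$ and $B^\top$ are supported on depths at most $D+1/\ell$. So is the gradient of the explicit linear and quadratic terms of $g_1$.

The bracketed terms of $g_1$ reveal no new coordinate. Indeed, if $k>D$, then $w_k=0$, and bracket $k$ contributes

$$-T_k'(w_{k-1})-\partial_v\psi_k(w_{k-1},0)=0$$

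to the derivative in $w_k$. Bracket $k+1$, if present, is evaluated at the origin and has zero gradient.

We now apply the standard rotation argument [15], [16]. For matrices $U,V$ with orthonormal columns, consider the instance with data

$$f_1(U^\top x)+\tfrac12\|x-UU^\top x\|^2,\qquad g_1(V^\top y)+\tfrac12\|y-VV^\top y\|^2,\qquad VBU^\top .$$

Its function $h$ is $h(V^\top y)$, so it lies in the same class. Its solution is $(Ux^*,Vy^*)$.

Initially set $D=0$ and fix the columns of depth zero. After seeing a query, increase $D$ by $1/m$ for $\mathcal A$ or by $1/\ell$ for $\mathcal B$. Fix the newly reached columns orthogonal to all earlier columns and to all queries so far. By the support property, the answer, including function values, depends only on the fixed columns. After the algorithm stops, choose the remaining columns orthogonal to the output as well. All these choices are possible in sufficiently large dimension.

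The output therefore vanishes at depths greater than $D=N_{\mathcal A}/m+N_{\mathcal B}/\ell$. Group $w_{k-1}$ with the private variables of stage $k$. This group has depth at least $k-1$. By Lemma 4, it contributes $Sq^{2(k-1)}$ to $\mathcal E(0,0)$ for some $S\ge\mu_\varphi$. Including $w_K$, we get $\mathcal E(0,0)\le S/(1-q^2)$.

Summing over the groups with $k-1>D$ gives $\epsilon\ge q^{2(D+1)}-q^{2K}$. Since $K$ is arbitrary and $q\ge e^{-2/N}$,

$$D\ge\frac N4\log\frac1\epsilon-1\ge\frac N8\log\frac1\epsilon .\qquad∎$$

*Proof of Theorem 1.* We use the classical bound [15]: on quadratics with condition number $\chi\ge250$, a deterministic first-order method needs $\Omega(\sqrt\chi\log(1/\epsilon))$ calls to reduce the squared distance to the minimizer by the factor $\epsilon\le1/100$. Take $B=0$. Let one of $f_1,g_1$ be such a quadratic, and let the other be $\frac12\|\cdot\|^2$. This proves (4), and it proves (3) when $\nu<64$.

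If $\nu\ge64$, use Type I with $N=\nu/32$ and $m=\lfloor\sqrt L\rfloor\ge\sqrt{\kappa_x}/15$. By (2), $1000N^2\le\eta\kappa$ and $4000(1-\eta)N^3\le\eta^2\kappa$, so (9) holds. Lemma 5 gives $n_{\mathcal A}\ge mN/8$, which is (3).

For (5), set

$$N=240\max\{n_{\mathcal A}/\sqrt{\kappa_x},\ \nu\},\qquad \ell=\Big\lfloor\frac{\eta\kappa}{1000N^2}\Big\rfloor .$$

By (3), $N=O(n_{\mathcal A}/\sqrt{\kappa_x})$. It therefore suffices to show that $Nn_{\mathcal B}=\Omega(\eta\kappa)$.

If $\ell\le1$, then $2000N^2\ge\eta^2\kappa$, and (4) gives the claim.

If $\ell\ge2$, Lemma 2 gives $\mu\ell^2\le1$ and $\ell\le\sqrt L$. Let $m$ be the largest multiple of $\ell$ not exceeding $\sqrt L$, so that $m\ge\sqrt{\kappa_x}/15$. Type II is then admissible and satisfies (9). Since $n_{\mathcal A}/m\le N/16$, Lemma 5 gives

$$n_{\mathcal B}\ge\frac{N\ell}{16}\ge\frac{\eta\kappa}{32000N}.\qquad∎$$

## Appendix B. Proof of Lemma 1

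Recall that $\mu_x=\mu_\varphi=1$. Thus $\|B\|^2\le\kappa$, both $g_1$ and $h$ are $\kappa$-smooth, and $x^*(\cdot)$ is $\sqrt\kappa$-Lipschitz. The symbol $\Pi$ denotes a fixed power of $2\kappa_x\kappa b\max\{1,\lambda\}$, which may change from line to line.

**Lemma 6.** Let $H$ be convex, $u,z\in\operatorname{dom}H$, $p\in\partial H(u^+)$ and $\rho,\tau>0$. For arbitrary vectors $v,w$, put

$$v^+=u^++\tau(u^+-u),\qquad e=p+w+\nabla R_{\rho,\tau}(u^+;u,v).$$

Let $E=H(u)-H(z)+\frac\rho2\|v-z\|^2$, and define $E^+$ likewise from $(u^+,v^+)$. Let $D=H(z)-H(u^+)-\langle p,z-u^+\rangle$. Then

$$(1+\tau)E^+-\tau E\le-\langle w,v^+-z\rangle-\frac{\rho\tau}2\|v^+-v\|^2-\rho\tau^2\|u^+-u\|^2+\frac{\|e\|^2}{2\rho}-\big(D-\rho\|u^+-z\|^2\big).$$

*Proof.* Convexity gives

$$H(u^+)-H(z)+\tau\big(H(u^+)-H(u)\big)\le\langle p,v^+-z\rangle-D .$$

Since $\nabla R_{\rho,\tau}(u^+;u,v)=\rho\tau(v^+-v)+2\rho(v^+-u^+)$,

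$$\begin{aligned}\langle p,v^+-z\rangle={}&\langle e-w,v^+-z\rangle-\frac{\rho\tau}2\big(\|v^+-z\|^2-\|v-z\|^2+\|v^+-v\|^2\big)\\&-\rho\big(\|v^+-z\|^2-\|u^+-z\|^2+\tau^2\|u^+-u\|^2\big).\end{aligned}$$

Combine these relations with $\langle e,v^+-z\rangle\le\frac\rho2\|v^+-z\|^2+\frac1{2\rho}\|e\|^2$. ∎

Let $\hat y$ solve (P2), and put $\hat x=x^*(\hat y)$ and $\hat z=(\hat x,\hat y)$.

**Lemma 7.** Let $b\ge1$, $\lambda\ge0$ and $z^+=(x^+,y^+)=\mathcal T_{b,r}(z)$. Then

$$\|z^+-\hat z\|+\|x^+-x^*(y^+)\|+\operatorname{dist}(0,\partial\Psi(y^+))\le\Pi\|z-\hat z\|.$$

Moreover, $\Psi(y^+)-\Psi(\hat y)$ and $f(x^+)-f(\hat x)+\langle B^\top\hat y,x^+-\hat x\rangle$ are at most $\Pi\|z-\hat z\|^2$.

*Proof.* The map $Z(x,y)=(\nabla f_1(x)+B^\top y,\ \nabla g_1(y)+\nabla r(y)-bBx)$ is $\Pi$-Lipschitz, and $\mathcal T_{b,r}$ fixes $\hat z$. This bounds the first two terms.

It also bounds $(e_x,e_y)=z-z^++Z(z^+)-Z(z)$ by $\Pi\|z-\hat z\|$. The optimality conditions of the proximal maps give

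$$e_y+bB\big(x^+-x^*(y^+)\big)\in\partial\Psi(y^+),\qquad e_x+B^\top(\hat y-y^+)\in\partial f(x^+)+B^\top\hat y .$$

The remaining bounds follow from these inclusions and convexity. ∎

*Proof of Lemma 1.* For the analysis only, define

$$G=g_1+g_2+r+\eta D_h(\cdot,\hat y),\qquad M(x,y)=bf(x)+b\langle y,Bx\rangle-G(y).$$

By Assumption 2, $G$ is $\lambda$-strongly convex. The saddle point of $M$ is $\hat z$.

*Step 1: one iteration.* Apply Lemma 6 to the $x$-update with $H=bf$, $\rho=b/2$, $w=bB^\top\tilde y_j$ and an arbitrary $z=x\in\operatorname{dom}f$. Apply it to the $y$-update with $H=G$, $\rho=\lambda/2$, $w=-bB\bar x_j$ and $z=\hat y$. In both cases $D\ge\rho\|u^+-z\|^2$.

In the $x$-update, $e$ is the subproblem residual. In the $y$-update, it is the residual plus $\eta(\nabla h(y_j)-\nabla h(\hat y))$. The squared norm of this extra vector is at most $2\eta^2\kappa D_h(y_j,\hat y)$. Use $\|e_1+e_2\|^2\le2\|e_1\|^2+2\|e_2\|^2$. The residuals are absorbed by the terms $-\rho\tau^2\|u^+-u\|^2$, since $\rho\ge1/2$ and $\tau\ge1$.

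With $a_j=\tilde x_j-\tilde x_{j-1}$, the sum of the two right sides is therefore at most

$$\begin{aligned}&b\langle\tilde y_j,Bx\rangle-b\langle\hat y,B\tilde x_j\rangle-b\langle B(a_j-\theta a_{j-1}),\tilde y_j-\hat y\rangle\\&\quad-\frac{b\tau}4\|a_j\|^2-\frac{\lambda\tau}4\|\tilde y_j-\tilde y_{j-1}\|^2+\frac{4\eta^2\kappa}\lambda D_h(y_j,\hat y).\end{aligned}$$

Define

$$S_j=\frac\lambda4\|\tilde y_j-\hat y\|^2+\frac b{1+\tau}\Big(\langle Ba_j,\tilde y_j-\hat y\rangle+\frac\tau4\|a_j\|^2\Big),$$

$$V_j(x)=M(x_j,\hat y)-M(x,y_j)+\frac b4\|\tilde x_j-x\|^2+S_j .$$

Using $\tilde x_j=(1+\tau)x_j-\tau x_{j-1}$, its analogue for $y$, and (6), we obtain

$$\begin{aligned}(1+\tau)V_j(x)-\tau V_{j-1}(x)\le{}&\theta b\langle Ba_{j-1},\tilde y_j-\tilde y_{j-1}\rangle-\frac{\theta b\tau}4\|a_{j-1}\|^2\\&-\frac{\lambda\tau}4\|\tilde y_j-\tilde y_{j-1}\|^2+\frac b2D_h(y_j,\hat y).\end{aligned}\tag{10}$$

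Since $\lambda\tau^2\ge4b\kappa$, the first three terms on the right have a nonpositive sum. The same inequality gives $S_j\ge0$.

*Step 2: contraction.* Let $V_j=\sup_xV_j(x)$, which is finite because $bf$ is $b$-strongly convex. Choose $x=x^*(y_j)$ and use $-b\nabla h(\hat y)\in\partial G(\hat y)$. This gives

$$V_j\ge\frac b2\|x_j-\hat x\|^2+\frac\lambda2\|y_j-\hat y\|^2+bD_h(y_j,\hat y).\tag{11}$$

By (10) and (11), $(\tau+\frac12)V_j\le\tau V_{j-1}$. Strong convexity of $M(\cdot,y_0)$ also gives

$$V_0\le M(x_0,\hat y)-M(\hat x,\hat y)+\Psi(y_0)-\Psi(\hat y)+\eta D_h(y_0,\hat y)+\frac b2\|x_0-x^*(y_0)\|^2+\frac\lambda4\|y_0-\hat y\|^2 .$$

By Lemma 7, $V_0\le\Pi\varrho^2$, where $\varrho=\|(x',y')-\hat z\|$. Hence, after $J=\lceil C\tau\Lambda\rceil$ iterations, (11) and Lemma 7 show that the output satisfies

$$\|y-\hat y\|+\|x-x^*(y)\|+\operatorname{dist}(0,\partial\Psi(y))\le\frac{\delta\varrho}{4\sqrt\kappa}.$$

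It follows that

$$\varrho\le\|x'-x^*(y')\|+2\sqrt\kappa\,\|y'-\hat y\|\le\|x'-x^*(y')\|+2\sqrt\kappa\,\|y-y'\|+\varrho/2 .$$

The last two inequalities imply (7).

*Step 3: cost.* For a composite problem whose smooth part has condition number $\chi$, APG satisfies

$$\|u_i-u^\circ\|^2\le\chi(1-\chi^{-1/2})^{i-1}\|u_0-u^\circ\|^2,$$

where $u^\circ$ is the minimizer [17]. Start at the previous iterate and finish with one proximal gradient step. As in Lemma 7, $O(\sqrt\chi\,\Lambda)$ steps make both the distance to $u^\circ$ and the residual at most $\frac14\|u_0-u^\circ\|$. This meets the criterion of Algorithm 2.

The $x$-subproblem has $\chi\le1+2\kappa_x/\tau^2$, and it uses only $\mathcal A$ once $B^\top\tilde y_j$ is known. The $y$-subproblem uses only $\mathcal B$. It has $\chi\le3$, because its quadratic term has curvature at least $2\kappa$. Multiplying these costs by $J$ proves the stated counts. ∎

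## Appendix C. Proof of Theorem 2

The quadratic $r_k$ has curvature $\lambda=N(N+3)/4\ge9n^2$, so (6) holds. Since $n\ge\nu$, we have $\eta^2\kappa\le\max\{n^2,(1-\eta)n^3\}$. Hence $\beta\le(1-\eta)N/2$.

Put $d_k=\|x^k-x^*(y^k)\|$ and $\Delta_k=\|y^k-y^{k-1}\|$. Apply Lemma 6 to outer step $k$ with

$$H=\Phi,\quad\rho=\tfrac14,\quad\tau=N,\quad z=y^*,\quad w=\beta\big(\nabla h(y^k)-\nabla h(y^{k-1})\big).$$

The vector $e$ is the subproblem residual minus $\beta B(x^{k-1}-x^*(y^{k-1}))$. By (7),

$$\|e\|\le\delta\Delta_k+b\sqrt\kappa\,d_{k-1},\qquad d_k\le\delta(\Delta_k+d_{k-1}).\tag{12}$$

Both $\varphi-\frac12\|\cdot\|^2$ and $\varphi-(1-\eta)h$ are convex. Averaging the two resulting bounds on $D$ gives

$$D-\tfrac14\|y^k-y^*\|^2\ge\frac{1-\eta}2D_h(y^*,y^k)\ge\frac\beta ND_h(y^*,y^k).$$

Monotonicity of $\nabla h$ and the three-point identity give

$$-\langle w,\tilde y^k-y^*\rangle\le-\langle w,y^k-y^*\rangle\le\beta\big(D_h(y^*,y^{k-1})-D_h(y^*,y^k)\big).$$

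Thus $U_k=\Phi(y^k)-\Phi(y^*)+\frac18\|\tilde y^k-y^*\|^2+\frac\beta ND_h(y^*,y^k)$ satisfies

$$(1+N)U_k\le NU_{k-1}-\frac{N^2}4\Delta_k^2+2\|e\|^2 .$$

Let $\Gamma=8b^2\kappa$, so that $\Gamma\delta^2=1/32$. By (12),

$$2\|e\|^2\le\frac18\Delta_k^2+\frac\Gamma2d_{k-1}^2,\qquad(1+N)\Gamma d_k^2\le\frac N8\big(\Delta_k^2+d_{k-1}^2\big).$$

Adding these estimates yields

$$U_k+\Gamma d_k^2\le\frac N{N+1}\big(U_{k-1}+\Gamma d_{k-1}^2\big).$$

Lemma 7 with $(b,r)=(1,0)$ gives $U_0+\Gamma d_0^2\le\Pi\,\mathcal E(0,0)$. Also $\|y^k-y^*\|^2\le2U_k$ and $\|x^k-x^*\|\le d_k+\sqrt\kappa\,\|y^k-y^*\|$. All parameters are polynomially bounded in $\kappa_x\kappa$. Hence $K=O(n\log(2\kappa_x\kappa/\epsilon))$ steps suffice.

Finally, $N\tau=O(\sqrt{b\kappa})$ and $\sqrt{b\kappa}=\max\{\sqrt\kappa,\eta\kappa/n\}$. By Lemma 2, this maximum is at most $2n\sqrt{\kappa_x}$. Multiplying the costs in Lemma 1 by $K$ proves both bounds. ∎

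## Appendix D. Proof of Proposition 1

Normalize $\mu_x=\mu_\varphi=1$. Here $\Pi$ denotes a power of $2\kappa_x\kappa$, and constants may depend on $\eta$. By translation and restarting, it suffices to halve $\varrho^2=\mathcal E(0,0)$.

Let $A$ and $P$ be the Hessians of $f_1$ and $g_1$. Products with them are differences of gradients, and they extend to complex vectors through real and imaginary parts. Put $S=I+BA^{-1}B^\top$ and $C=P-I$. The assumptions give $\nabla^2\varphi=S+C\succeq\frac{1-\eta}2S$.

Starting from zero, consider the complex iteration

$$y\leftarrow y-\tfrac{1+\mathrm i}2(S+\mathrm iC)^{-1}\nabla\varphi(y).$$

Its error matrix is normal in the inner product defined by $S$. Each eigenvalue $t\ge-1+\frac{1-\eta}2$ of $S^{-1/2}CS^{-1/2}$ gives an eigenvalue of squared modulus

$$1-\frac{(1+t)^2}{2(1+t^2)}\le1-\frac{(1-\eta)^2}{16}.$$

Since $I\preceq S\preceq(1+\kappa)I$, it suffices to perform $O(\log\Pi)$ steps, each within $\varrho/\Pi$. We then take the real part of $y$ and approximate $x^*(y)$. All vectors involved have norm at most $\Pi\varrho$. APG therefore computes each $x^*(y)$, and hence each $\nabla\varphi(y)$, to the required accuracy with $\tilde O(\sqrt{\kappa_x})$ calls of $\mathcal A$.

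It remains to solve $(S+\mathrm iC)d=v$, or equivalently

$$Ax+B^\top d=0,\qquad d-v-Bx+\mathrm iCd=0 .$$

Over the reals, this system is $\nabla p(z)+Q(z)=0$ for $z=(x,d)$. Here $p=p_1+p_2$ is $1$-strongly convex, with $p_1=\frac12\langle x,Ax\rangle$ and $p_2=\frac12\|d-v\|^2$. The operator $Q(z)=(B^\top d,\,-Bx+\mathrm iCd)$ is skew-symmetric with norm $O(\kappa)$.

We use [3, Corollary 1] with two components. It applies to convex $L_i$-smooth functions $p_i$ and monotone $M_i$-Lipschitz operators $Q_i$ with sum $Q$. From any $z_0$, it produces $z'$ with

$$p(z')-p(z)+\langle Q(z),z'-z\rangle\le\tfrac18\|z_0-z\|^2\quad\text{for all }z,$$

using $O(\max\{1,\sqrt{L_i},M_i\})$ evaluations of $(\nabla p_i,Q_i)$.

Take $Q_1=0$ and $Q_2=Q$. When $z$ solves the system, the left side is at least $\frac12\|z'-z\|^2$. Each run therefore halves the distance to the solution with $O(\sqrt{\kappa_x})$ calls of $\mathcal A$ and $O(\kappa)$ calls of $\mathcal B$. A total of $O(\log\Pi)$ runs gives the required accuracy. ∎
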